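# Schauder Bases of ReLU Neurons: Exact Depth Thresholds and Coarse-to-Fine Expansions

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine the depth at which the sequence of all hidden neurons of one infinite ReLU network can be a Schauder basis of $L_p([0,1]^d)$, $1\le p<\infty$. In such a network every function has unique output weights, and adding neurons never changes the earlier weights. One hidden layer never suffices. Two hidden layers suffice for any prescribed $p$, but never for two different values of $p$. Three suffice for all $p$ at once. For each fixed $1<p<\infty$ we also construct a sparsely connected basis network, with skip connections and unbounded depth, whose first $N$ neurons approximate functions in $W^{1,p}$ at the optimal rate $N^{-1/d}$. Hidden weights are unrestricted in size and are not shared.**

***Index Terms*—Depth separation, function approximation, neural networks, Schauder bases.**

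## I. Introduction

Universality does not tell shallow and deep networks apart. With the rectifier $\rho(x)=\max\{0,x\}$, one hidden layer already spans a dense subspace of $L_p=L_p(\Omega)$, where $\Omega=[0,1]^d$ and $1\le p<\infty$ [1]. The known advantages of depth therefore mostly concern the number of neurons [2], [3]. Heinecke, Ho and Hwang [4] looked instead at structural properties. They asked for one network whose approximation improves as it is extended, with hidden neurons acting as basis functions and the target entering only through the output weights. Their solution refines characteristic functions with a two-tap filter and a rectifier. It is redundant, since coarse neurons are linear combinations of fine ones and each resolution needs new output weights. Can the neurons be a basis in the strict sense, so that none is superfluous and refinement changes no earlier weight? If so, how deep must the network be?

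To be precise, a *network* is a sequence of neurons
$$z_n=\rho\Big(\ell_n+\sum_{k<n}w_{nk}z_k\Big),\qquad n=1,2,\dots,\tag{1}$$
with affine functions $\ell_n$ on $\Omega$. A neuron *reads*, or has an incoming edge from, each coordinate and each neuron with a nonzero coefficient in (1). Its layer is one more than the largest layer it reads, the input being layer $0$. The network is *plain* if every neuron reads only the preceding layer. It is a *basis network for $p$* if every $f\in L_p$ has a unique expansion $f=\sum_n c_nz_n$ converging in $L_p$. The output weights $c_n$ then depend linearly and continuously on $f$, and the first $N$ neurons compute the partial sum $S_Nf$. We prove the following in every dimension $d\ge1$, for exponents in $[1,\infty)$.

- No network with one hidden layer is a basis network. For every $p$ there is a plain basis network with two hidden layers and at most $d+6$ incoming edges per neuron.
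- No network with two hidden layers is a basis network for two different exponents. One plain network with three hidden layers is a basis network for all exponents. So is a network of unbounded depth in which each neuron has at most four incoming and two outgoing edges.
- For every $1<p<\infty$ there is a basis network of unbounded depth, with boundedly many incoming edges per neuron, such that $\|f-S_Nf\|_p\le CN^{-1/d}\|f\|_{W^{1,p}}$.

Bases whose elements are outputs of ReLU networks were constructed in [5]–[8]. There, the neurons needed to compute an element do not belong to the basis. In [9] the Faber–Schauder expansion in $C[0,1]$ is rewritten in terms of rectifiers, and [10] obtains layer-wise approximation rates without a basis property.

Since neurons are non-negative, our question includes that of Powell and Spaeth [11] on non-negative bases. Such bases were found for $p=1$ by Johnson and Schechtman [12], for $p=2$ by Freeman, Powell and Taylor [13], and recently for every $p$ by Freeman, Liehr and Taylor [14]. These are the closest earlier results. We need in addition that each element be a rectified combination of its predecessors. We also need one non-negative system for all exponents, which we have not found in the literature.

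We borrow from [12] the device of adding a common bump to several functions, and from [13] the interleaving of two families through a slowly divergent kernel. Martingales adapted to a non-positive weight come from [15], and Lemma 5 modifies a tree sequence of Lindenstrauss [16].

## II. Deep ReLU Networks and Bases

We write $p'$ for the conjugate exponent and $\delta_i$ for unit vectors. Except in Section II-C, the constants $C$, $c$ and those implied by $\asymp$ depend only on $d$ and $p$. The *constant of a basis* is the supremum of the norms of its partial sum operators.

We use three standard facts [17]. First, nonzero vectors with dense span form a basis if the partial sum maps are uniformly bounded on their finite combinations. Second, consecutive blocks of a basis may be replaced by other bases of their spans with uniformly bounded constants. Third, if $(b_n)$ has constant $K$ and coefficient functionals $b_n^*$, then $T=I+\sum_n b_n^*(\cdot)(z_n-b_n)$ maps $b_n$ to $z_n$ and
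$$\|T-I\|\le 2K\sum_n\|z_n-b_n\|_p/\|b_n\|_p.\tag{2}$$
If the sum is finite, $T-I$ is compact. If $T$ is also invertible, $(z_n)$ is a basis.

All our constructions use a continuous analogue of the two-tap refinement identity of [4].

*Definition 1:* Let $\xi:\Omega\to[0,1]$ be Lipschitz and let $h_t>0$ satisfy $h_{t+1}\le h_t/2$ for $t\ge0$. The *spikes* are $u_t:=\rho(1-\xi/h_t)$. For $t\ge2$ put
$$s_t:=(1+\alpha_t)u_{t-1}-\alpha_tu_{t-2},\qquad \alpha_t:=\frac{h_t^{-1}-h_{t-1}^{-1}}{h_{t-1}^{-1}-h_{t-2}^{-1}}.$$

We have $s_t=1-\xi/h_t$ on $\{\xi\le h_{t-1}\}$ and $s_t\le0$ elsewhere. Hence
$$\rho(s_t)=u_t,\qquad s_t=0\ \text{ on }\{\xi\ge h_{t-2}\}.\tag{3}$$
This lets us disguise auxiliary neurons as spikes.

*Lemma 2:* Let a finite network consist of auxiliary neurons $a_1,\dots,a_m$ and of final neurons $g$, which no neuron reads. Fix $t$ and $p<\infty$. Add $M_is_{t+3i}$ to the argument of the rectifier in $a_i$, and $-Mu_t$ to that in each $g$. Denote the neurons of the resulting network by $\tilde a_i,\tilde g$. If $M_1,\dots,M_m,M$ are successively chosen large enough, then $\tilde a_i/M_i$ is as close as desired to $u_{t+3i}$, uniformly and in $W^{1,p}$. Moreover, $\tilde g=g$ on $\{\xi\ge h_t\}$ and $0\le\tilde g\le g$ elsewhere.

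*Proof:* We have $\tilde a_i/M_i=\rho(s_{t+3i}+F_i/M_i)$, where $F_i$ is Lipschitz and independent of $M_i$. The first claim follows from (3) and the continuity of $F\mapsto\rho(F)$ in both norms. By induction, $\tilde a_i=a_i$ on $\{\xi\ge h_{t+1}\}$, which gives the second claim on that set. On its complement $u_t\ge1/2$, so $\tilde g$ vanishes there for large $M$. ∎

### A. Three Hidden Layers

We first ignore the network structure.

*Proposition 3:* There are bounded non-negative functions $\varphi_1,\varphi_2,\dots$, beginning with $1-x_1,x_2,\dots,x_d$, that form a basis of $L_p$ for every $1\le p<\infty$.

*Proof:* By a measure isomorphism we may first work on $[0,1)$. Let $\mathcal P_0=\{[0,1)\}$. For $j\ge1$ put $r=r_j=2^{-j-2}$ and $n=\lceil e^{1/(2r)}\rceil$. Obtain $\mathcal P_j$ by cutting each $Q\in\mathcal P_{j-1}$ into intervals $A_1,\dots,A_n$ of length $|Q|/(2n)$, intervals $R_1,\dots,R_n$ of length $r|Q|/n$, and one remaining interval $B$. Let $\sigma_j=-1$ on all the $R_i$ and $\sigma_j=1$ elsewhere.

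The mean of $\sigma_j$ on each $Q$ is $1-2r_j$, and $\sum_j2r_j=1/2$. Therefore
$$\tau_j:=\prod_{i>j}\frac{\sigma_i}{1-2r_i}$$
converges almost everywhere, $|\tau_j|\le2$, and $\mathbb E_j\tau_j=1$, where $\mathbb E_j$ averages over $\mathcal P_j$. Thus $P_jf:=\mathbb E_j(\tau_jf)$ is a projection of norm at most $2$ onto the step functions on $\mathcal P_j$. For $i<j$ the quotient $\tau_i/\tau_j$ is such a step function, whence $P_iP_j=P_jP_i=P_i$. By density, $P_jf\to f$ in $L_p$.

The range of $P_j-P_{j-1}$ is the sum of the disjointly supported spaces $F_Q$, $Q\in\mathcal P_{j-1}$, of $\mathcal P_j$-step functions on $Q$ with $\int_Q\sigma_jf=0$. It suffices to find non-negative bases of the $F_Q$ with uniformly bounded constants, and to list them by increasing $j$ after the function $1$.

Identify $f\in F_Q$ with its vectors $a$ and $b$ of values on the $A_i$ and the $R_i$. Its value on $B$ is
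$$\frac{|Q|}{n|B|}\Big(r\sum_ib_i-\frac12\sum_ia_i\Big).\tag{4}$$
Since $|B|\ge3|Q|/8$, we have $\|f\|_p^p\asymp(|Q|/n)(\|a\|_p^p+r\|b\|_p^p)$. Let $H_{li}=1/|l-i|$ for $l\ne i$, and $H_{ii}=0$. Take as basis the pairs
$$(a,b)=(0,\delta_i),\quad (a,b)=(\delta_i,H\delta_i),\qquad i=1,\dots,n.$$
These functions are non-negative by (4), because $r\sum_lH_{li}\ge r\ln n\ge1/2$.

If $M$ projects onto the first $m$ coordinates, the partial sum over the first $m$ pairs is $(Ma,\ Mb+(HM-MH)a)$. The preceding partial sum differs from it by $a_m(\delta_m,H\delta_m)$. The commutator consists, up to sign, of the two off-diagonal blocks of $H$. For $p>1$, Hilbert's inequality gives $\|HM-MH\|\le C$, and also $\|H\delta_m\|_p\le C$. For $p=1$ both norms are at most $2(1+\ln n)\le C/r$. In either case the basis constant is at most $C$.

Finally, return to $\Omega$ and insert $1-x_1,x_2,\dots,x_d$ one at a time. By linear independence, each has a nonzero coefficient at an element other than those already inserted. This coefficient does not depend on $p$. Exchange the two functions and move the new one to its prescribed position. ∎

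In this subsection and the next, let $\xi=x_1$, $h_0=1$ and $h_{t+1}=\varepsilon_th_t$. Here $\varepsilon_t=\varepsilon2^{-t}$, and $\varepsilon\le1/2$ will be chosen small. Transplant $\varphi_n$ to the slab $\{h_{t+1}\le x_1<h_t\}$ by an increasing affine change of $x_1$. Call the result, extended by zero, $\varphi_{t,n}$. Then
$$\|u_t-\varphi_{t,1}\|_p\le C\varepsilon_t^{1/p}\|\varphi_{t,1}\|_p,\qquad \|x_i-\varphi_{0,i}\|_p\le C\varepsilon^{1/p}\|\varphi_{0,i}\|_p\tag{5}$$
for $2\le i\le d$.

Call an enumeration of the $\varphi_{t,n}$ *admissible* if, for each $t$, those with $n\ge2$ keep their order. On each slab, a partial sum operator is then an original one, possibly with its first term removed. So every admissible enumeration is a basis with constant at most $C$, independently of $\varepsilon$. Let $\psi_1,\psi_2,\dots$ list the $\varphi_{t,n}$ not occurring in (5), preserving the order on each slab.

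*Theorem 4:* There is a plain network with three hidden layers that is a basis network for all $1\le p<\infty$. There is also a basis network for all these $p$, with skip connections and no bound on the depth, in which each neuron has at most four incoming edges and is read by at most one other neuron.

*Proof:* Start with the first-layer neurons $u_0=1-x_1,x_2,\dots,x_d$. Through them, the second layer can use any affine function of $x$.

At step $k$, choose by [1] a finite sum $G=\sum_ic_i\rho(\ell_i)$ with $\|G-\psi_k\|_k<\varepsilon2^{-k}\|\psi_k\|_1$. Since $\psi_k\ge0$, the neuron $g=\rho(G)$ satisfies the same inequality. Apply Lemma 2 to $a_i=\rho(\ell_i)$ and $g$. Take $t-2$ larger than all spike indices used so far, and so large that $\tilde g$ still satisfies the inequality. Take $M_i$ so large that
$$\|\tilde a_i/M_i-u_{t+3i}\|_\infty\le\varepsilon_{t+3i}\|\varphi_{t+3i,1}\|_1.$$
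The neurons $\tilde a_i/M_i$ and $u_t=\rho(s_t)$ go into the second layer, and $\tilde g$ into the third. Every spike not represented in this way becomes a first-layer neuron. This includes the spikes that make up $s_t$ and the $s_{t+3i}$, so the network is plain.

After the first $d$ neurons, list those representing spikes by increasing index, and insert each $\tilde g$ after the last neuron it reads. The list corresponds term by term to an admissible enumeration. By (5) and our choices, the sum in (2) is finite for every $p$, and at most $C\varepsilon$ for $p=1$. For small $\varepsilon$, therefore, $T$ is invertible on $L_1$. On $L_p\subset L_1$ the same operator is injective and a compact perturbation of the identity, hence invertible.

For the second assertion, compute $\rho(G)$ by a tree of neurons with at most two incoming edges each. Partial sums pass unchanged through a rectifier once a large constant is added, which is later subtracted. Apply the same construction to this tree. Lemma 2 adds at most two incoming edges to a neuron and uses each spike once. ∎

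### B. Two Hidden Layers

With two hidden layers, no neuron is available to form the sum $G$. We let the basis expansion form it instead.

Fix $p$ and put $\gamma=2^{-1/(2p)}$. Consider a finite complete binary tree $\mathcal T$ with root $o$. Write $|v|$ for the depth of a node and $v',v''$ for its children. Define
$$k_v:=\delta_v+\gamma\delta_{v'}+\gamma\delta_{v''},\qquad w(f):=\sum_v(-2\gamma)^{-|v|}f_v.$$
Terms involving children are omitted at leaves, here and below. The part of $w$ at depth $l$ has $\ell_{p'}$-norm $\gamma^l$, so $\|w\|\le C$.

*Lemma 5:* In depth-first order, parents first, $(k_v)$ is a basis of $\ell_p(\mathcal T)$ with constant at most $C$. Suppose further that $\mathcal T$ has depth $n+m$ with $n$ even. Let $g_1,\dots,g_m\in L_p$, let $g_i=0$ for $i\le0$, and put $G=\sum_i(-1)^ig_i$. Then the linear map defined by $\Gamma k_v=(2\gamma)^{-|v|}g_{|v|-n}$ satisfies
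$$\|\Gamma-w(\cdot)G\|\le C\gamma^n\sum_i\|g_i\|_p.$$

*Proof:* If $f=\sum a_vk_v$, then $a_v=\sum_{i\ge0}(-\gamma)^if_{v^{(i)}}$, where $v^{(i)}$ is the $i$-th ancestor of $v$. So the restriction of $a$ to any path from the root has norm at most $\|f\|_p/(1-\gamma)$.

The partial sum over an initial segment $I$ equals $f$ on $I$. It equals $\gamma a_v$ at a child outside $I$ of a node $v\in I$, and it vanishes elsewhere. All such $v$ lie on the path from the root to the last node of $I$. This proves the first claim.

For the second, substitution into the definition of $k_v$ verifies that
$$\Gamma\delta_v=(-2\gamma)^{-|v|}\sum_{i\ge|v|-n}(-1)^ig_i.$$
Thus $\Gamma-w(\cdot)G$ vanishes at depths $l\le n$ and has norm at most $\gamma^l\sum_i\|g_i\|_p$ at each depth $l>n$. ∎

*Theorem 6:* For every $1\le p<\infty$ there is a plain basis network for $p$ with two hidden layers and at most $d+6$ incoming edges per neuron.

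*Proof:* The functions $e_t=\varphi_{t,1}/\|\varphi_{t,1}\|_p$ are disjointly supported unit vectors. We construct trees $\mathcal T_1,\mathcal T_2,\dots$ and give their nodes indices $t(v)$. The indices are positive multiples of $3$, increasing in depth-first order and from tree to tree. Write $e_v=e_{t(v)}$. The *targets* are $y_{2k-1}=\psi_k/\|\psi_k\|_p$ and $y_{2k}=e_{o_k}$, where $o_k$ is the root of $\mathcal T_k$.

At step $k$, first fix $t(o_k)$. Approximate $y_k-e_{o_k}$ by a sum $\sum_{i=1}^m(-1)^i\rho(\ell_i)$, in which some $\ell_i$ may be zero. Put $\ell_i=0$ for $i\le0$. By Lemma 5 with $g_i=\rho(\ell_i)$, a close enough approximation and a large $n$ give
$$\|\Gamma_k-w(\cdot)(y_k-e_{o_k})\|\le\varepsilon2^{-k}.\tag{6}$$
Put $\ell_v=(2\gamma)^{-|v|}\ell_{|v|-n}$, which is zero at the root. Choose the remaining indices so large that
$$\sum_{v\in\mathcal T_k}\|\ell_v\|_\infty h_{t(v)-2}^{1/p}\le\varepsilon2^{-k}.\tag{7}$$

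Take the following admissible enumeration. Begin with $e_0,\varphi_{0,2},\dots,\varphi_{0,d}$. At step $k$, list the remaining $e_t$ that belong to no tree and have index below the largest one in $\mathcal T_k$. Then list the block consisting of $y_k$ and the $e_v$ with $v\in\mathcal T_k\setminus\{o_k\}$. Each root appears later as a target. We modify this basis four times.

First, replace each non-root $e_v$ by $e_v-w(\delta_v)e_{o_k}$. This applies an operator $I-D$ with $D^2=0$. We have $\|D\|\le C$, since the trees occupy disjoint slabs and $\|w\|\le C$. So the result is a basis with constant at most $C$.

Second, the span of the new $k$-th block is the range of
$$U_kf:=\Big(\sum_vf_ve_v-w(f)e_{o_k}\Big)+w(f)y_k.$$
The bracket lies in the span of basis elements other than $y_k$. Hence $\|U_kf\|_p\asymp\|f-w(f)\delta_{o_k}\|_p+|w(f)|\asymp\|f\|_p$. By Lemma 5, we may replace the block by $(U_kk_v)_v$.

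Third, compose the operator in (6) with $U_k^{-1}$ and the projection onto the block, and sum over $k$. The sum has norm at most $C\varepsilon$. Adding it to the identity, we obtain for small $\varepsilon$ a basis whose block elements are
$$b_v=\rho(\ell_v)+e_v+\gamma e_{v'}+\gamma e_{v''}.$$
Its constant is at most $C$, and $\|b_v\|_p\ge1$.

Fourth, replace the elements outside the blocks by the corresponding multiples of the first-layer neurons $u_t$ and $x_i$. With $\hat s_v=s_{t(v)}/\|\varphi_{t(v),1}\|_p$, replace $b_v$ by
$$z_v=\rho(\ell_v+\hat s_v+\gamma\hat s_{v'}+\gamma\hat s_{v''}).$$
This neuron reads at most $d+6$ earlier first-layer neurons. Split off its summands from left to right, using
$$|\rho(A+B)-\rho(A)-\rho(B)|\le|A|\,\chi_{\{B\ne0\}}.$$
The first split is controlled by (7). In the other two, $A$ is a multiple of some $s_t$, and $B$ vanishes outside $\{x_1<h_{t+1}\}$, where $0\le s_t\le1$. Such a split costs at most $C\varepsilon_t^{1/p}$. Each index occurs in at most two of the $z_v$. By (3) and (5), the sum in (2) is therefore at most $C\varepsilon^{1/p}$, and a small $\varepsilon$ completes the proof. ∎

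### C. Lower Bounds on the Depth

Call $\rho(\ell)$, with $\ell$ affine, a *ramp*. The next result allows skip connections and any number of incoming edges.

*Theorem 7:* A network with one hidden layer is not a basis network for any $p\in[1,\infty)$. A network with two hidden layers is a basis network for at most one such $p$.

*Proof:* Consider the affine functions with unit coefficient vector and non-negative maximum on $[1/4,3/4]^d$. They form a compact set, and none of their ramps vanishes identically on $\Omega$. So the normalized ramps form a compact subset of $L_p$. Normalized basis elements are uniformly separated. Hence all but finitely many elements of a basis of ramps vanish on $[1/4,3/4]^d$, contradicting density.

Now suppose that a network with two hidden layers is a basis network for $p_0<q$. The coefficient functionals $z_n^*$ agree on $L_q$. By the Riesz–Thorin theorem, it is also a basis network for a fixed $p\in(p_0,q)$. Normalize $\|z_n\|_p=1$. Constants may now depend on the network and on $q$. We will show that
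$$\#\{n:\|z_n\|_q\le R\}\le C(\log_2R)^C,\qquad R\ge2.\tag{8}$$
This implies $\sum_n1/\|z_n\|_q<\infty$. Since $|z_n^*(f)|\le C\|f\|_q/\|z_n\|_q$, the inclusion $L_q\to L_p$ is then a norm convergent sum of rank-one operators. That is a contradiction, because the Rademacher functions show that the inclusion is not compact.

*Step 1: Few basis elements lie near a small subspace.* We use the Gurarii–James theorem [18]. For a normalized basis of a uniformly convex space, it provides $2\le r<\infty$ and $C_0$ with $\|(z_n^*f)_n\|_r\le C_0\|f\|$.

Suppose that $m$ of the $z_n$ lie within $1/(2C_0)$ of elements $f_n$ of a space of dimension $h$. The $m\times m$ matrix $X=(z_k^*f_n)$ has rank at most $h$, trace at least $m/2$, and columns of $\ell_r$-norm at most $3/2$. With the Frobenius norm,
$$m^2/4\le(\operatorname{tr}X)^2\le h\|X\|_F^2\le\tfrac94\,h\,m^{2-2/r}.$$
Thus $m\le(9h)^{r/2}$.

*Step 2: Piecewise ramps lie near a small subspace.* Put $\delta=cR^{-1/(1/p-1/q)}$ with $c$ small. Let $k$ simplices in $\Omega$ with disjoint interiors cover it up to measure $\delta$. We claim that at most $C(k\log_2R)^C$ neurons have $\|z_n\|_q\le R$ and are ramps on each simplex.

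On each simplex let $\lambda_0,\dots,\lambda_d$ be the barycentric coordinates, and fix a small $\eta\le1$. Divide the part where all $\lambda_i\ge\delta$ into cells according to the integer parts of $\log_{1+\eta}\lambda_i$. There are at most $C_\eta k(\log_2R)^{d+1}$ cells in total. The rest of $\Omega$ has measure at most $C\delta$. By Hölder's inequality and the choice of $c$, each neuron $z$ in question has $L_p$-norm at most $1/(4C_0)$ there.

On a simplex write $z=\rho(\ell_+-\ell_-)$, where $\ell_+$ and $-\ell_-$ collect the positive and negative terms of the barycentric expansion. Let $x,x'$ lie in one cell. If $\ell_-(x)\ge4\ell_+(x)$, then $z(x)=z(x')=0$. Otherwise, let $v$ be a vertex at which $z$ is largest. Then $\ell_+(x)\le z(v)$ and $z(\frac78v+\frac18x)\ge z(v)/4$, so
$$|z(x)-z(x')|\le5\eta\,\ell_+(x)\le20\eta\,z(\tfrac78v+\tfrac18x).$$
Integrating, we find that on the union of the cells $z$ is within $20\cdot8^{d/p}\eta$ of a function that is constant on each cell. Fix $\eta$ so that this is at most $1/(4C_0)$. Step 1 now proves the claim.

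*Step 3: Two applications.* Let $\Omega'=[\frac\delta{2d},1-\frac\delta{2d}]^d$. A first-layer neuron $z$ that is not identically zero on $\Omega'$ has support of measure at least $c\delta^d$. Shrinking the support by the factor $1/2$ towards a maximum point gives a set on which $z\ge\|z\|_\infty/2$. Hence $\|z\|_q\le\|z\|_\infty\le C\delta^{-d/p}$. Apply Step 2 with this bound in place of $R$ and a fixed triangulation of $\Omega$. It shows that there are at most $C(\log_2R)^C$ such neurons.

Their hyperplanes cut $\Omega'$ into polytopes. Since $d$ is fixed, these can be triangulated with a number of simplices polynomial in the number of hyperplanes. On each simplex all first-layer neurons are affine, so every neuron is a ramp. A second application of Step 2 gives (8). ∎

Theorems 4, 6 and 7 combine into exact thresholds.

*Corollary 8:* Let $\emptyset\ne\mathcal E\subset[1,\infty)$. The least number of hidden layers of a network that is a basis network for every $p\in\mathcal E$ is two if $\mathcal E$ is a single point, and three otherwise. This holds in every dimension, with or without skip connections.

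### D. Coarse-to-Fine Approximation at the Optimal Rate

Fix $1<p<\infty$. To obtain the optimal rate, we may spend only $\mathcal O(2^{jd})$ neurons on resolution $2^j$. A multiscale pooling matrix makes this possible.

On $\mathbb R^{2^n}$ let $A_k$ average over the dyadic blocks of length $2^k$. Put $A_{n+1}=0$, $D_k=A_k-A_{k+1}$ and $\beta=2^{1/(2p')}$. Then
$$\mathbf K:=\sum_{k=0}^n\beta^kA_k,\qquad \mathbf K^{-1}=\sum_{k=0}^n\kappa_k^{-1}D_k,\qquad\kappa_k=\sum_{i\le k}\beta^i\ge\beta^k.\tag{9}$$

*Lemma 9:* The columns of $\mathbf K$ are non-negative, have norms in $[1,C]$, and form a basis of $\ell_p^{2^n}$ with constant at most $C$.

*Proof:* The norm bounds follow from $\|A_k\delta_i\|_p=2^{-k/p'}$. Let $M$ project onto the first $m$ coordinates, and let $I_k$ be the block of length $2^k$ containing $m$. The partial sum operator is
$$\mathbf KM\mathbf K^{-1}=M+\sum_{k,l}\beta^k\kappa_l^{-1}(A_kM-MA_k)D_l.$$
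Put $d_l=|(D_lf)_m|$. For $l<n$, the vector $D_lf$ has constant modulus and zero sum on each block of length $2^{l+1}$, while $D_nf$ is constant. Therefore
$$|(A_kM-MA_k)D_lf|\le C\min\{1,2^{l-k}\}\,d_l\,\chi_{I_k}.$$
We have $d_l\le2\max_k|A_kf|$ on the disjoint sets $I_l\setminus I_{l-1}$, where $I_{-1}=\emptyset$. Doob's maximal inequality thus gives $\|(2^{l/p}d_l)_l\|_p\le C\|f\|_p$. Hardy's inequality gives $\|\sum_kb_k\chi_{I_k}\|_p\le C\|(2^{k/p}b_k)_k\|_p$. Between these two sequences acts convolution with $(2^{1/p}\beta)^i\min\{1,2^{-i}\}$, $i\in\mathbb Z$. This kernel is summable because $1<\beta<2^{1/p'}$. ∎

Let $V_j$ be the continuous piecewise linear functions on the Kuhn triangulation of $\Omega$ with mesh $2^{-j}$. Its nodal basis consists of the functions
$$\phi_{j,\nu}(x)=\rho\big(1-\max\{0,y_1,\dots,y_d\}+\min\{0,y_1,\dots,y_d\}\big),\quad y=2^j(x-\nu).\tag{10}$$
From now on $P_j$ is the orthogonal projection onto $V_j$. These projections are uniformly bounded on all $L_q$, $1\le q\le\infty$ [19]. Hence $\|f-P_jf\|_p\le C2^{-j}\|f\|_{W^{1,p}}$.

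We use Stevenson's wavelets [20]. The functions $\theta_\mu=\phi_{j+1,\mu}-2^{-d-1}\phi_{j,\mu}$ are orthogonal to $\phi_{j,\mu'}$ for $\mu'\ne\mu$, as one checks on each simplex. For the new vertices $\nu$ of $V_{j+1}$, the functions
$$\psi_{j,\nu}=\phi_{j+1,\nu}-\sum_\mu\frac{\langle\phi_{j+1,\nu},\phi_{j,\mu}\rangle}{\langle\theta_\mu,\phi_{j,\mu}\rangle}\,\theta_\mu$$
form a basis of $V_{j+1}\ominus V_j$ and are supported within $C2^{-j}$ of $\nu$. Their coefficients are recovered locally from nodal values, so $\|\sum_\nu c_\nu\psi_{j,\nu}\|_q\asymp2^{-jd/q}\|c\|_q$ for $1\le q\le\infty$. Preceded by a basis of $V_0$ and listed level by level, the wavelets form a basis of $L_p$.

Now take $\xi=\max_ix_i$ and $h_t=2^{-m_t-1}$, with integers satisfying $m_{t+1}\ge m_t+C_1$ for a large constant $C_1$. Then $u_t=\phi_{m_t+1,0}$. Put $e_t=u_t/\|u_t\|_p$ and $\omega_t=2^{-dm_t}$.

The uniform distance from $u_t$ to $V_{m_t}$ is at least $1/4$. So $u_t$ has a coefficient of modulus at least $c$ at some wavelet of level $m_t$. *Drop* one such wavelet, and let $\pi_t$ be its coefficient functional, scaled so that $\pi_t(e_t)=1$. Viewing $\pi_t$ as a function, we have
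$$\|e_t\|_1\le C\omega_t^{1/p'},\quad\|e_t\|_\infty\le C\omega_t^{-1/p},\quad\|\pi_t\|_1\le C\omega_t^{1/p},\quad\|\pi_t\|_\infty\le C\omega_t^{-1/p'}.$$
The $\omega_t$ are distinct powers of two. The discrete $J$-method for $(L_1,L_\infty)_{1-1/q,q}=L_q$ [21, Chs. 3 and 5], with $q=p$ and $q=p'$, therefore gives
$$\Big\|\sum_tc_te_t\Big\|_p\le C\|c\|_p,\qquad\|(\pi_tf)_t\|_p\le C\|f\|_p.$$
Moreover, $\pi_t(e_i)=0$ for $i<t$, and $|\pi_t(e_i)|\le C(\omega_i/\omega_t)^{1/p'}$ for $i>t$. For large $C_1$, the matrix $(\pi_t(e_i))$ is thus within $1/2$ of the identity on $\ell_p$.

Consequently $L_p=E\oplus Y$. Here $E$ is the closed span of $(e_t)$, which is equivalent to the unit vector basis of $\ell_p$. The space $Y=\bigcap_t\ker\pi_t$ is the closed span of $V_0$ and the kept wavelets. Let $\Pi$ be the projection onto $E$ along $Y$. All bounds are independent of the choice of $(m_t)$.

Divide the spikes into consecutive finite stages $j=0,1,\dots$, with $m_t>j$ in stage $j$. Assign the first $2^{jd}$ spikes of stage $j$ to the dyadic cubes $Q$ of side $2^{-j}$, and call the others *spare*. Order the cubes by successive bisection, so that a dyadic block of $2^k$ cubes has diameter at most $C2^{k/d-j}$.

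Normalize the kept wavelets $\psi$ in $L_p$, and assign each one of level $j$ to a cube containing its vertex. Choose $g_Q\in V_j$, supported within $C2^{-j}$ of $Q$, with $0\le g_Q\le C2^{jd/p}$ and $g_Q\ge|\psi|$ for all assigned $\psi$. After rescaling by bounded factors, all $g_Q$ of one stage have the same integral. For a small $\eta>0$ put
$$v_Q:=\sum_{Q'}\mathbf K_{Q'Q}\,e_{Q'}+\eta g_Q.$$

*Proposition 10:* List a fixed basis of $V_0$. Then, stage by stage, list the spare spikes, followed for each cube $Q$ by $v_Q$ and the functions $v_Q+\eta\psi\ge0$ with $\psi$ assigned to $Q$. For a suitable $\eta=\eta(d,p)$ this is a basis $(b_n)$ of $L_p$ with constant at most $C$. Its span through stage $J$ contains $V_{J+1}$.

*Proof:* Let $E_j$ be the span of the $e_Q$ of stage $j$. Define $\Lambda$ on $E_j$ by $\Lambda\sum_Qa_Qe_Q=\sum_Q(\mathbf K^{-1}a)_Qg_Q$. Let it vanish on spare spikes and on $Y$. We first show that, for some $\vartheta<1$,
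$$\|P_J\Lambda|_{E_j}\|\le C\vartheta^{\,j-J},\qquad 0\le J\le j+1.\tag{11}$$
The function $F_k=\sum_Q(D_ka)_Qg_Q$ has norm at most $C\|a\|_p$. If $k<d(j-J)$, it splits into pieces with integral zero and support diameter at most $C2^{k/d-j}$. On such a support, any $\phi\in V_J$ oscillates by at most $C2^{k/d-j+J}\phi^\sharp(x)$. Here $x$ is any point of the support, and $\phi^\sharp(x)$ is the maximum of $|\phi|$ within distance $C2^{-J}$ of $x$. Since $\|\phi^\sharp\|_{p'}\le C\|\phi\|_{p'}$, duality gives
$$\|P_JF_k\|_p\le C\min\{1,2^{k/d-j+J}\}\|a\|_p.$$
Summing with the weights in (9) proves (11).

The functional $\pi_t\Lambda$ vanishes on $E_j$ for $j<m_t$. Otherwise it has norm at most $C\vartheta^{\,j-m_t}$ there. By Young's inequality, $\Pi\Lambda$ is bounded on $E$. Fix $\eta$ with $\eta\|\Pi\Lambda|_E\|\le1/2$.

In the list, replace $v_Q$ by $v_Q-\eta g_Q$ and $v_Q+\eta\psi$ by $\psi$. By Lemma 9, the result interleaves a basis of $E$ with one of $Y$, so it is a basis. Let $S$ be one of its partial sum operators, ending in stage $J$. Let $f$ be a finite combination of its elements, and put $F=f+\eta\Lambda f$. The choice of $\eta$ gives $\|\Pi f\|_p\le C\|F\|_p$, and
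$$(I+\eta\Lambda)Sf=SF+\eta(\Lambda S-S\Lambda)\Pi f.\tag{12}$$

On $Y$, the operator $S$ agrees with the wavelet projection $R$ onto $V_J$ and the level-$J$ wavelets already listed. Thus $(S-R)\Lambda=(S-R)\Pi\Lambda$ is bounded. The operator $\Lambda S-R\Lambda$ vanishes on $E_j$ for $j<J$ and is bounded on $E_J$. For $j>J$ it equals $-RP_{J+1}\Lambda$ on $E_j$, and these norms are summable by (11). So (12) has norm at most $C\|F\|_p$.

Hence the list with $v_Q$ and $\psi$ has uniformly bounded partial sum maps. Replacing $\psi$ by $v_Q+\eta\psi$ preserves this, since it is a boundedly invertible change within groups of boundedly many vectors of norm $\asymp1$.

Finally, the elements through stage $J$ are linearly independent. They lie in the span of $V_{J+1}$ and those spikes of these stages that have $m_t>J$. Each spike with $m_t\le J$ has replaced one wavelet, so by a dimension count they span this space. ∎

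*Theorem 11:* For every $1<p<\infty$ there is a basis network for $p$, with skip connections and no bound on the depth, in which the number of incoming edges per neuron is bounded in terms of $d$, and
$$\|f-S_Nf\|_p\le CN^{-1/d}\|f\|_{W^{1,p}}\qquad(f\in W^{1,p}(\Omega),\ N\ge1).$$

*Proof:* Begin with the neurons $1$, $x_i$, and $\rho(\min_{i\in I}x_i-x_k)$ for $\emptyset\ne I\subset\{1,\dots,d\}$ and $\max I<k\le d$, ordered by $|I|$. Each required minimum is a combination of earlier neurons, and these $2^d$ functions form a basis of $V_0$. As $\xi\in V_0$, any spike can be realized as a neuron reading only them.

At stage $j$, first fix the scales of the $e_Q$. This determines the functions $b=v_Q$ and $b=v_Q+\eta\psi$ of that stage. Let $t$ be the first spare index, and put $\hat b(x)=b((\max\{x_i,h_t\})_i)$. Then $\hat b$ equals a constant $c_b\ge0$ on $\{\xi\le h_t\}$. With $c_b'=c_b/(1-h_{t+1}/h_t)$, define
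$$b':=\rho(\hat b-c_b'u_t)=\hat b-c_b'u_t+c_b'\frac{h_{t+1}}{h_t}u_{t+1}.\tag{13}$$
As $h_t\to0$, we have $\hat b\to b$ in $W^{1,p}$ and $b'\to b$ in $L_p$.

The $b'$ are the final neurons of a finite network with $m=\mathcal O(2^{jd})$ auxiliary neurons and boundedly many incoming edges per neuron. Indeed, each nodal function costs $\mathcal O(1)$ neurons by (10). The symmetric matrix $\mathbf K$ is applied by computing block averages from fine to coarse and accumulating their weighted sums from coarse to fine.

Apply Lemma 2 with index $t+1$, using the spare spikes $u_t,\dots,u_{t+1+3m}$. Since $b'$ vanishes on $\{\xi\le h_{t+1}\}$, it is reproduced exactly. The auxiliary neurons, rescaled, represent $m$ of the spare spikes. Realize the others, including $u_t$ and $u_{t+1}$, exactly.

The neurons $z_n$ now correspond term by term to the $b_n$. Put $\hat b_n=\hat b$ for final neurons and $\hat b_n=z_n$ otherwise. The bound $\|b_n^*\|\le C$ does not depend on the scales. We may therefore make the successive choices so that
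$$\sum_n\|b_n^*\|\,\big(\|z_n-b_n\|_p+\|\hat b_n-b_n\|_{W^{1,p}}\big)\le1/2.$$
Then $(z_n)$ is a basis. The operator $T$ with $Tb_n=\hat b_n$ satisfies $\|T-I\|_{L_p\to W^{1,p}}\le1/2$, so $g=T^{-1}f$ has $\|g\|_{W^{1,p}}\le2\|f\|_{W^{1,p}}$.

By (13), the $z_n$ and the $\hat b_n$ have the same span through stage $J$. This span has dimension $\mathcal O(2^{Jd})$ and contains $TP_{J+1}g$. Moreover,
$$\|f-TP_{J+1}g\|_p\le C2^{-J}\|f\|_{W^{1,p}}.$$
The theorem follows because the $S_N$ are uniformly bounded projections. ∎

*Remarks:* (i) The rate is optimal on the unit ball of $W^{1,p}$ among all continuous methods with $N$ real parameters [22].

(ii) The network of Theorem 11 retains a form of the localization sought in [4]. Let $\psi$ be a kept wavelet whose support avoids $\partial\Omega$. By (13), $\eta\psi$ is exactly the difference of two neurons. Adding a multiple of $\psi$ to $f$ therefore changes only two output weights.

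(iii) The order of the neurons matters in every basis network, since $L_p$ has no unconditional basis of non-negative functions [11].

(iv) Our constructions use very large hidden weights and are not convolutional. We claim no approximation rate for the networks of Theorems 4 and 6.
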